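\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}

\title{An exact Simes inequality for arbitrarily correlated $\chi^2$ statistics with many degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Simes inequality is proved for $\chi^2$ statistics with many degrees of freedom, under no condition on their correlation. Simultaneous true discovery proportion (TDP) bounds for differences between smooths rest on this inequality. \citet{swanson} deduced it from a theorem that every multivariate $\chi^2$ distribution of generalized Wishart type is positive regression dependent on subsets (PRDS). We show that this theorem fails for every number of degrees of freedom, and we recover the Simes inequality by other means when that number is large. For $m$ statistics and any $\alpha\in(0,1)$, the Simes test has size at most $\alpha$ once the smallest number of degrees of freedom, $v$, is at least $\{m/(\alpha(1-\alpha))\}^K$, where $K$ is an absolute constant. Equality holds exactly for independent groups of identical p-values, and the result extends to nonnegative Gaussian quadratic forms. For $\chi^2$ statistics we also show that the worst size tends to $\alpha$ whenever $\log m=o(v/\log v)$. The best earlier bound for this class, valid for all $m$, was $e\alpha$.
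\end{abstract}

\section{Introduction}

Many testing problems in regression concern groups of coefficients. The usual statistic for a group is a quadratic form in its estimates, and the statistics for different groups are dependent because the groups overlap or the estimates are correlated. Closed testing with the local test of \citet{simes} turns the resulting p-values into lower bounds on the true discovery proportion (TDP) of all sets of hypotheses at once \citep{goeman11,goeman19}. These bounds have their nominal coverage if the true null p-values satisfy the Simes inequality.

The inequality is known under total positivity \citep{sarkar} and under positive regression dependence on subsets, or PRDS \citep{by}. Without assumptions, the size at level $\alpha$ can be as large as $\min\{1,\alpha\sum_{k\le m}1/k\}$ \citep{hommel}. To localize differences between two smooths, \citet[Theorem 2]{swanson} stated that all multivariate $\chi^2$ distributions of generalized Wishart type are PRDS. With one degree of freedom these give two-sided Gaussian tests, for which PRDS is known to fail \citep{yekutieli,zhang}. We show that it fails with any number of degrees of freedom.

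Recent work has approached the Simes inequality without PRDS. \citet[Theorem 3.5]{wei} bounds the size by $e\alpha$ throughout the generalized Wishart class. For one degree of freedom, \citet[Theorem 3.4]{wei} obtains $\alpha\{1+C(\alpha\log 2m)^{1/3}\}$, and \citet[Theorem 2.1]{zhang} proves the exact inequality for all correlation matrices when $\alpha$ is below an unspecified cutoff depending on $m$. Zhang also settles three such tests near $\alpha=0.05$, and treats many tests under sparse correlation. None of these results gives size $\alpha$, even asymptotically, at a prescribed level for general $m$ and unrestricted correlation.

We obtain this by taking the degrees of freedom large. The Simes inequality then holds exactly, at any prescribed level and for every covariance, once the degrees of freedom exceed a fixed power of $m/(\alpha(1-\alpha))$. It holds asymptotically when they are only slightly larger than $\log m$. Few degrees of freedom are not covered.

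The starting point is that nonnegative quadratic forms are nonnegatively correlated, so their Gaussian limit is PRDS. A limit theorem alone cannot give an exact inequality, however, because the limiting size equals $\alpha$ for independent groups of identical statistics. Near those configurations the error must be compared with a margin that can be arbitrarily small.

Section \ref{sec:methods} sets up the problem and gives the counterexample to PRDS. Section \ref{sec:results} states the two inequalities and their consequence for TDP bounds. Section \ref{sec:discussion} describes what remains open.

\section{Methods}\label{sec:methods}

\subsection{Background}

Let $X\sim N(0,I_n)$, and let $A_1,\dots,A_m$ be nonzero positive semidefinite matrices. With $\|\cdot\|$ the operator norm, put
\[
Q_j=X^TA_jX,\qquad v_j=\frac{\tr(A_j^2)}{\|A_j\|^2},\qquad v=\min_jv_j .
\]
We call $v_j$ the effective degrees of freedom of $Q_j$. Let $p_j$ be the exact upper-tail p-value of $Q_j$, which is uniform on $(0,1)$, and let $\rho_{jk}$ be the correlation of $Q_j$ and $Q_k$.

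\medskip\noindent
{\bf Definition 1.} {\it The vector $Q=(Q_1,\dots,Q_m)$ is multivariate $\chi^2$ of generalized Wishart type if every $A_j$ is an orthogonal projection. In that case $v_j$ is the rank of $A_j$ and $Q_j\sim\chi^2_{v_j}$.}
\medskip

This is the class considered by \citet{swanson}. Indeed, jointly Gaussian blocks $U_j\sim N(0,I_{v_j})$ can be written as $U_j=B_jX$ with $B_jB_j^T=I$, and then $|U_j|^2=X^TA_jX$ for the projection $A_j=B_j^TB_j$. The blocks may have different sizes and may share coordinates, as sliding windows of spline coefficients do.

\subsection{The Simes test and closed testing}

Fix $\alpha\in(0,1)$ and set $t_k=k\alpha/m$. Let $R$ be the largest $k$ such that at least $k$ p-values are at most $t_k$, with $R=0$ if there is none. The set $\mathcal R=\{j:p_j\le t_R\}$ has exactly $R$ elements, and it grows when p-values are decreased. The Simes test rejects when $R\ge1$. Its size is
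\[
s_\alpha(Q)=P(R\ge1),
\]
and the Simes inequality is the statement $s_\alpha(Q)\le\alpha$.

Closed testing rejects a set of hypotheses when the Simes test rejects each of its supersets. If $\mathcal X$ is the collection of rejected sets, the lower bound on the number of true discoveries in a set $J$ is
\[
\phi_\alpha(J)=\#J-\max\{\#S:S\subseteq J,\ S\notin\mathcal X\},
\]
and $\phi_\alpha(J)/\#J$ is the TDP bound.

\subsection{Failure of PRDS for multivariate $\chi^2$ random variables}

PRDS requires in particular that $P(Q_2>q,\,Q_3>q\mid Q_1=x)$ be nondecreasing in $x$. This is so both for the definition of \citet{by} and for the orthant version used by \citet{swanson}.

\begin{proposition}\label{prop:counter}
For every integer $v\ge1$ and every $x_0>0$, there are a trivariate $\chi^2$ vector of generalized Wishart type with $v_1=v_2=v_3=v$ and a number $q>0$ such that $P(Q_2>q,\,Q_3>q\mid Q_1=x)$ is strictly decreasing on $[0,x_0]$.
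\end{proposition}

The argument of \citet{swanson} shows that each $Q_j$ separately is stochastically increasing in $Q_1$. The gap is in its last step, which passes from these separate statements to the joint one.

\section{Results}\label{sec:results}

\subsection{An exact inequality at every level}

\begin{theorem}\label{thm:exact}
There is an absolute constant $K$ with the following property. Let $m\ge1$ and $0<\alpha<1$, and let $Q_1,\dots,Q_m$ be any nonnegative quadratic forms in $X$ with
\[
v\ge\left\{\frac{m}{\alpha(1-\alpha)}\right\}^{K}.
\]
Then $s_\alpha(Q)\le\alpha$. Equality holds if and only if every $\rho_{jk}$ is $0$ or $1$, that is, the p-values form independent groups and are identical within each group. In particular, this applies to every multivariate $\chi^2$ vector of generalized Wishart type with that many degrees of freedom.
\end{theorem}

The proof, in Appendix S2, has three steps. First, a stability estimate for the Gaussian Simes inequality shows that if $s_\alpha(Q)\ge\alpha$, then every $\rho_{jk}$ is close to $0$ or $1$. The statistics therefore fall into classes of near copies. Second, we replace each class by exact copies of one member and show that the resulting test has size at most $\alpha$. Here a second-order covariance identity makes every error term a small multiple of the correlations themselves. Third, we show that for a suitable choice of members this replacement can only increase the size.

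The division into cases, the merging of near copies and the form of the equality cases parallel \citet{zhang}, who treats one degree of freedom as $\alpha\to0$. There the estimates use the rarity of simultaneous exceedances. At a fixed level these are not rare, and different estimates are needed.

\subsection{Nearly exponentially many tests}

\begin{theorem}\label{thm:approx}
Let $Q$ be multivariate $\chi^2$ of generalized Wishart type with $v\ge2$, let $0<\alpha<1$, and put
\[
\delta=6\sqrt{\frac{\log(em/\alpha)\,\log v}{v}} .
\]
If $\delta\le1/3$, then $s_\alpha(Q)\le(1+3\delta)\alpha$.
\end{theorem}

Independent statistics have size $\alpha$. Hence, at each fixed level, the largest size over all covariances tends to $\alpha$ when $v\to\infty$ and $\log m=o(v/\log v)$.

The proof, in Appendix S3, uses an approximate form of PRDS. When one block is dilated, every other statistic can fall at a rate no greater than the square of a single Gaussian variable, whereas its standard deviation is at least $\sqrt{2v}$. Averaging over nearby levels, a device also used by \citet[Theorem 3.4]{wei}, converts this into a bound on the size.

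\subsection{Coverage of the TDP bounds}

\begin{corollary}
Consider $m$ hypotheses. Suppose that the statistics of the true nulls are nonnegative quadratic forms in $X$ with at least $v$ effective degrees of freedom and exact p-values. The other p-values may be arbitrary. If $v$ satisfies the condition of Theorem \ref{thm:exact}, then with probability at least $1-\alpha$ every set $J$ contains at least $\phi_\alpha(J)$ false nulls. If the null statistics are of generalized Wishart type and $v$ satisfies the conditions of Theorem \ref{thm:approx}, the probability is at least $1-(1+3\delta)\alpha$.
\end{corollary}

\begin{proof}
Let $I_0$ be the set of true nulls. If the Simes test does not reject $I_0$, then $J\cap I_0\notin\mathcal X$ for every $J$, so $\phi_\alpha(J)\le\#(J\setminus I_0)$. Apply the theorems to the $\#I_0\le m$ null statistics.
\end{proof}

\section{Discussion and Extensions}\label{sec:discussion}

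The PRDS property fails in the generalized Wishart class, but the Simes inequality holds when the degrees of freedom are large. Theorem \ref{thm:exact} does not require the statistics to be normalized by their own covariance. It therefore also covers weighted $\chi^2$ statistics, such as the integrated squared difference between two fitted smooths over a region. Both theorems assume an exactly Gaussian model with known null marginals.

The constants are not practical. We have not evaluated $K$, and Theorem \ref{thm:approx} needs $v$ to be at least in the thousands. In particular, we do not settle the case of three or four degrees of freedom that arises from quadratic or cubic B-splines. For that case the bound of \citet{wei} guarantees coverage $1-e\alpha$. Whether $s_\alpha(Q)\le\alpha$ for all $m$, $v$ and $\alpha$ remains open. We make no claim about the false discovery rate when some nulls are false, which for $v=1$ can exceed its nominal value \citep{dobriban}.

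\section{Supporting Material}

Appendices S1--S3, which follow the references, prove Proposition \ref{prop:counter} and Theorems \ref{thm:exact} and \ref{thm:approx}.

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem[Benjamini and Yekutieli(2001)]{by}
Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188, 2001.

\bibitem[Carbery and Wright(2001)]{cw}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem[Dobriban(2026)]{dobriban}
E.~Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.

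\bibitem[Goeman and Solari(2011)]{goeman11}
J.~J. Goeman and A.~Solari. Multiple testing for exploratory research. \emph{Statist. Sci.}, 26:584--597, 2011.

\bibitem[Goeman et~al.(2019)]{goeman19}
J.~J. Goeman, R.~J. Meijer, T.~J.~P. Krebs, and A.~Solari. Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. \emph{Biometrika}, 106:841--856, 2019.

\bibitem[Hommel(1983)]{hommel}
G.~Hommel. Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical J.}, 25:423--430, 1983.

\bibitem[Laurent and Massart(2000)]{lm}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem[Nourdin and Peccati(2012)]{np}
I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem[Sampford(1953)]{sampford}
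M.~R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24:130--132, 1953.

\bibitem[Sarkar(1998)]{sarkar}
S.~K. Sarkar. Some probability inequalities for ordered MTP$_2$ random variables: a proof of the Simes conjecture. \emph{Ann. Statist.}, 26:494--504, 1998.

\bibitem[Simes(1986)]{simes}
R.~J. Simes. An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 73:751--754, 1986.

\bibitem[Swanson(2020)]{swanson}
D.~Swanson. A simultaneous confidence bounded true discovery proportion perspective on localizing differences in smooth terms in regression models. arXiv:2007.15445, 2020.

\bibitem[Wei(2026)]{wei}
Z.~Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.

\bibitem[Yekutieli(2008)]{yekutieli}
D.~Yekutieli. False discovery rate control for non-positively regression dependent test statistics. \emph{J. Statist. Plann. Inference}, 138:405--415, 2008.

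\bibitem[Zhang(2026)]{zhang}
X.~Zhang. Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513, 2026.

\end{thebibliography}

\clearpage
\begin{center}
\textbf{\large Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The Hilbert--Schmidt norm of a matrix is $\|\cdot\|_{\HS}$, and the $L^r$ norm of a random variable is $\|\cdot\|_r$.

\section{A counterexample to PRDS}

\begin{proof}[{\bf Proof of Proposition \ref{prop:counter}}]
Let $U,V$ be independent $N(0,I_v)$ vectors, and put
\[
Q_1=|U|^2,\qquad Q_2=\frac{|V+\epsilon U|^2}{1+\epsilon^2},\qquad Q_3=\frac{|V-\epsilon U|^2}{1+\epsilon^2},\qquad q=\frac1{1+\epsilon^2}.
\]
By rotation invariance, $P(Q_2>q,Q_3>q\mid Q_1=x)=1-\beta(\epsilon\sqrt x)$, where $\beta(s)$ is the Gaussian measure of the union of the unit balls centered at $\pm se_1$. On the half-space $V_1>0$ this union coincides with the ball centered at $se_1$. With $W=(1-V_2^2-\dots-V_v^2)_+^{1/2}$, we therefore have
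\[
\beta(s)=2E\bigl[\Phi(s+W)-\Phi((s-W)_+);\,W>0\bigr].
\]
This function is Lipschitz, and for almost every $s>0$,
\[
\beta'(s)\ge2E[\varphi(s+W);W>0]-P(0<W\le s).
\]
The right side has a positive limit as $s\downarrow0$. So $\beta$ is strictly increasing on some interval $[0,s_0]$, and we take $\epsilon=s_0/\sqrt{x_0}$.
\end{proof}

Singularity is not essential. If $V$ in $Q_3$ is replaced by $\sqrt{1-h^2}\,V+hV'$ with $V'$ an independent copy, the Gaussian covariance is nonsingular. For small $h$ the strict inequality between two given values of $x$ persists by continuity.

\section{The exact inequality}

\subsection{Notation}

Put $N=m/(\alpha(1-\alpha))\ge4$, so that $m\le N$ and $1/N\le t_k\le1-1/N$ for $1\le k\le m$. We assume $v\ge N^K$. The letters $C,c$ denote positive absolute constants, independent of $K$, which may change from line to line.

Call a quantity \emph{negligible} if its absolute value is at most $N^Cv^{-c}$. The proof compares negligible quantities with quantities of the form $N^{-C}$ finitely many times. We choose $K$ so large that in each comparison the former is less than half the latter.

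Standardize the forms by
\[
M_j=\frac{A_j}{\sqrt{2\tr A_j^2}},\qquad Y_j=X^TM_jX-\tr M_j .
\]
Then $\|M_j\|_{\HS}^2=1/2$, $\|M_j\|\le(2v)^{-1/2}$, and $\rho_{jk}=EY_jY_k=2\tr(M_jM_k)\ge0$. If $\rho_{jk}=1$, then $M_j=M_k$. If $\rho_{jk}=0$, the ranges of $M_j$ and $M_k$ are orthogonal, so pairwise uncorrelated forms are independent.

For every square matrix $B$ we have $\|X^TBX-\tr B\|_2\le\sqrt2\|B\|_{\HS}$. For every nonzero polynomial $T$ in $X$ of degree at most two,
\begin{equation}\label{eq:poly}
\|T\|_r\le(r-1)\|T\|_2\quad(r\ge2),\qquad P(|T|\le x\|T\|_2)\le C\sqrt x\quad(x>0).
\end{equation}
The first bound is hypercontractivity \citep[Chapter 2]{np}, and the second is due to \citet{cw}.

Let $D_j=(M_jX)\cdot\nabla$. Gaussian integration by parts gives, for smooth $g$ with derivatives of polynomial growth,
\begin{equation}\label{eq:ibp}
E[D_jg]=E[Y_jg],\qquad D_jY_k=\Gamma_{jk}:=2X^TM_jM_kX .
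\end{equation}
Because the $M_j$ are positive semidefinite,
\begin{equation}\label{eq:traces}
\tr(M_j^2M_k)\le\frac{\rho_{jk}}{\sqrt v},\qquad
\|M_jM_k\|_{\HS}^2=\tr(M_j^2M_k^2)\le\frac{\rho_{jk}}{4v}.
\end{equation}
In particular, $\|\Gamma_{jk}-\rho_{jk}\|_2\le\sqrt{2/v}$.

\subsection{Three lemmas}

In Lemmas \ref{lem:clt} and \ref{lem:smooth}, $Y$ is any vector of at most $m$ standardized nonnegative forms, each with at least $v$ effective degrees of freedom. Their proofs follow the usual interpolation and integration by parts methods of Malliavin calculus \citep{np}, with the dependence on $m$ recorded. A \emph{step function} is a function that is constant on the cells of a product grid with at most $2m$ cut points on each axis.

\begin{lemma}\label{lem:clt}
Let $G$ be a centered Gaussian vector with unit variances whose correlations are within $\eta$ of those of $Y$. For every step function $H$,
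\[
|EH(Y)-EH(G)|\le Cm^2(\eta+v^{-1/2})^{1/3}\|H\|_\infty .
\]
\end{lemma}

\begin{proof}
By integrating over level sets, it suffices to treat the indicator of a union $B$ of cells. Let $B^h$ be its $h$-neighborhood in the maximum norm. Convolving $\one_{B^h}$ with a smooth product density supported in the cube of half-width $h$ gives $f$ with $\one_B\le f\le\one_{B^{2h}}$ and $|\partial_{jk}f|\le Ch^{-2}$. Take $G$ independent of $Y$ and put $Z_s=\sqrt s\,Y+\sqrt{1-s}\,G$. By \eqref{eq:ibp},
\[
\frac{d}{ds}Ef(Z_s)=\frac12\sum_{j,k}E\bigl[\partial_{jk}f(Z_s)(\Gamma_{jk}-EG_jG_k)\bigr].
\]
A point of $B^{2h}\setminus B$ has a coordinate within $2h$ of a cut point. Hence
\[
P(Y\in B)\le P(G\in B)+Cm^2h+Cm^2h^{-2}(\eta+v^{-1/2}).
\]
Take $h=(\eta+v^{-1/2})^{1/3}$, and apply the same bound to the complement of $B$.
\end{proof}

Define $y_{jk}$ by $\{p_j\le t_k\}=\{Y_j\ge y_{jk}\}$, and let $z_k=\bar\Phi^{-1}(t_k)$. Since $\varphi\ge c\,\Phi\bar\Phi$,
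\begin{equation}\label{eq:dens}
\varphi(z)\ge c/N\qquad\text{when }|z-z_k|\le1/N .
\end{equation}
Lemma \ref{lem:clt} for one coordinate now shows that $y_{jk}-z_k$ is negligible. Whenever we replace $Y$ by $G$, we may therefore also replace $y_{jk}$ by $z_k$ at negligible cost.

\begin{lemma}\label{lem:smooth}
Suppose that all correlations between distinct coordinates of $Y$ are at most $1/(2m)$. Let $H$ be bounded with bounded derivatives of all orders, and let each of $T_1,T_2$ be either $1$ or a quadratic form in $X$. For every partial derivative $\partial^\beta$ of order at most four,
\[
|E[\partial^\beta H(Y)\,T_1T_2]|\le N^C\|H\|_\infty\|T_1\|_2\|T_2\|_2 .
\]
\end{lemma}

\begin{proof}
We first show that $E\|\Gamma^{-1}\|^{16}\le N^C$. For a unit vector $u$, the variable $u^T\Gamma u=2|\sum_ju_jM_jX|^2$ is a weighted sum of independent $\chi^2_1$ variables. Its weights are at most $\mu=m/v$, and their sum is $\sum_{j,k}u_ju_k\rho_{jk}\ge1/2$. Concavity of the logarithm gives
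\[
Ee^{-s\,u^T\Gamma u}\le(1+2s\mu)^{-1/(4\mu)}\qquad(s>0).
\]
With $s=1/(4\mu x)$, we get $P(u^T\Gamma u\le x)\le(2ex)^{v/(4m)}$.

For $0<x\le1/200$, take an $(x^2/2)$-net of the unit sphere with at most $(5/x^2)^m$ points. If $\lambda_{\min}(\Gamma)\le x$ and $\tr\Gamma\le1/x$, some point $u$ of the net has $u^T\Gamma u\le2x$. Thus, for $K$ large,
\[
P(\lambda_{\min}(\Gamma)\le x)\le(5/x^2)^m(4ex)^{v/(4m)}+x^{17}E(\tr\Gamma)^{17}\le N^Cx^{17}.
\]
This proves the moment bound.

The chain rule gives $(\partial_kH)(Y)=\sum_j(\Gamma^{-1})_{kj}D_j[H(Y)]$. By \eqref{eq:ibp},
\[
E[\partial_kH(Y)\,S]=E\Bigl[H(Y)\sum_j(Y_j-D_j)\{(\Gamma^{-1})_{kj}S\}\Bigr].
\]
Apply this at most four times, starting from $S=T_1T_2$. We have $D_j\Gamma^{-1}=-\Gamma^{-1}(D_j\Gamma)\Gamma^{-1}$. Also, if $T$ is a constant plus $X^TBX$ with $B$ symmetric, then $D_jT=2X^TM_jBX$, so $\|D_jT\|_2\le C\|B\|_{\HS}\le C\|T\|_2$.

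The final weight is therefore a sum of at most $N^C$ products. Each has at most eight entries of $\Gamma^{-1}$ and a bounded number of polynomial factors of degree at most two, whose $L^2$ norms multiply to at most $C\|T_1\|_2\|T_2\|_2$. H\"older's inequality and \eqref{eq:poly} give the result. To justify each use of \eqref{eq:ibp}, replace $\Gamma^{-1}$ by $(\Gamma+hI)^{-1}$ and let $h\downarrow0$. The same moment bounds give dominated convergence.
\end{proof}

The last lemma is a stability estimate for the Gaussian Simes inequality.

\begin{lemma}\label{lem:stable}
Let $G\in\mathbb R^m$ be centered Gaussian with unit variances and correlations $\rho_{ij}\ge0$. Let $\alpha-\sigma$ be the size of the Simes test applied to $p_j=\bar\Phi(G_j)$. Then $\sigma\ge0$, and $\rho_{ij}(1-\rho_{ij})\le N^C\sqrt\sigma$ for all $i,j$.
\end{lemma}

\begin{proof}
Fix $i$ and condition on $\xi^{(i)}=(G_j-\rho_{ij}G_i)_j$, which is independent of $G_i$. Then $\mathcal R=\mathcal R(p)$ is a function of $p=p_i$ that shrinks as $p$ increases. The set $\{p:i\in\mathcal R(p)\}$ is an interval $(0,p^*]$. Put $S_i=\mathcal R(p^*)$, a function of $\xi^{(i)}$, and $k=\#S_i$. Then $p^*\le t_k$. Consider
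\[
I_i=\int_0^1\frac{\one\{i\in\mathcal R(p)\}}{t_{R(p)}}\,dp ,
\]
with $0/0=0$. The integrand vanishes for $p>t_k$. For $p\le t_k$ it equals $1/t_k$ if $\mathcal R(p)=S_i$. Otherwise it is zero or at most $1/t_{k+1}$, and so it is at most $1/t_k-1/m$. Hence
\[
E(1-I_i)\ge P(\mathcal E_i)/m,\qquad\text{where }\mathcal E_i=\{p_i\le t_{\#S_i},\ \mathcal R\ne S_i\}.
\]
The size is $\sum_iE[\one\{i\in\mathcal R\}/R]=t_1\sum_iEI_i$. So $\sigma=t_1\sum_iE(1-I_i)\ge0$, and $P(\mathcal E_i)\le N^2\sigma$.

Now fix $i\ne j$ and write $\rho=\rho_{ij}$. Since $\rho\ge0$, we have $P(p_i\le t_1,p_j\le t_1)\ge t_1^2$. Thus there is a fixed $k$ for which $B=\{i,j\in\mathcal R,\ R=k\}$ has probability at least $N^{-3}$. Put
\[
B_i=\{G_i\ge z_k\}\cap\{j\in S_i,\ \#S_i=k\},
\]
and define $B_j$ symmetrically. The events $B$ and $B_i$ agree outside $\mathcal E_i$, and $B$ and $B_j$ agree outside $\mathcal E_j$.

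Let $\mu$, $s^2$ and $\kappa$ be the mean, variance and third central moment of a standard normal variable conditioned to exceed $z_k$. Put
\[
U=G_i-\mu,\qquad V=G_j-\mu,\qquad\psi=(U^2-s^2)V-2\rho s^2U .
\]
Given $B_i$, the variable $U$ has first three moments $0,s^2,\kappa$ and is independent of $V-\rho U$. Given $B_j$, the same holds with $U$ and $V$ exchanged. Expanding gives
\[
E[\psi\mid B_i]=\rho\kappa,\qquad E[\psi\mid B_j]=\rho^2\kappa .
\]
The numbers $|\mu|,s,|\kappa|$ are at most $N^C$. By the Cauchy--Schwarz inequality on $\mathcal E_i$ and $\mathcal E_j$,
\[
\rho(1-\rho)\kappa P(B)=E[\psi-\rho^2\kappa;B]-E[\psi-\rho\kappa;B]\le N^C\sqrt\sigma .
\]

It remains to bound $\kappa$ below. Differentiating the cumulant generating function gives $\kappa=(\varphi/\bar\Phi)''(z_k)$. The function $(\varphi/\bar\Phi)''$ is positive on the whole line \citep{sampford}. It is asymptotic to $2z^{-3}$ as $z\to\infty$ and to $z^2\varphi(z)$ as $z\to-\infty$. It is therefore at least $c\,\Phi\bar\Phi$, so $\kappa\ge c/N$.
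\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

Suppose that $s_\alpha(Q)\ge\alpha$. We show that every $\rho_{jk}$ is $0$ or $1$.

\medskip\noindent
{\bf Step 1: the statistics fall into classes.}
Let $G$ be Gaussian with the same correlations as $Y$. By Lemma \ref{lem:clt}, the number $\sigma$ in Lemma \ref{lem:stable} is negligible. So there is a negligible $\eta$ such that every $\rho_{jk}$ is at most $\eta$ or at least $1-\eta$.

The relation $\rho_{jk}\ge1-\eta$ is transitive. Indeed, the triangle inequality in $L^2$ shows that two such steps give correlation at least $1-4\eta>\eta$. We call its equivalence classes simply classes.

Choose one representative in each class, and replace every p-value by that of its representative. This gives the \emph{merged} vector, which still has $m$ entries. Let $s'$ be the size of the Simes test applied to it. We use $a,b,d$ both for classes and for their representatives, and $n_a$ for the size of class $a$.

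\medskip\noindent
{\bf Step 2: $s'\le\alpha$, with equality only if the representatives are uncorrelated.}
Let $R_a\ge1$ be the value of $R$ for the merged vector after the p-values of class $a$ are set to $0$. On $\{p_a\le t_k\}$, the merged vector has $R=k$ exactly when $R_a=k$. Hence
\[
s'=t_1\sum_an_a\sum_{k=1}^mP(R_a=k\mid p_a\le t_k).
\]
Summation by parts, as in \citet{by}, gives
\begin{equation}\label{eq:slack}
\alpha-s'=t_1\sum_an_a\Delta_a,\qquad
\Delta_a=\sum_{k=1}^{m-1}\Cov\bigl(w_k(Y_a),F_k(Y_{-a})\bigr).
\end{equation}
Here $Y_{-a}=(Y_b)_{b\ne a}$, $F_k=\one\{R_a>k\}$, and
\[
w_k(y)=\frac{\one\{y\ge y_{ak}\}}{t_k}-\frac{\one\{y\ge y_{a,k+1}\}}{t_{k+1}} .
\]
This identity uses only uniformity of the p-values. In particular, independent representatives give $s'=\alpha$. It suffices to prove, when there is more than one class, that
\begin{equation}\label{eq:goal}
\Delta_a\ge cN^{-2}\eta_a,\qquad\eta_a=\max_{b\ne a}\rho_{ab}.
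\end{equation}

Let $X'$ be an independent copy of $X$, and put $X_s=sX+\sqrt{1-s^2}X'$. For smooth $f,g$ with derivatives of polynomial growth, the first two derivatives of $s\mapsto Ef(X)g(X_s)$ are $E[\nabla f(X)\cdot\nabla g(X_s)]$ and $E\tr\{\nabla^2f(X)\nabla^2g(X_s)\}$. If $f$ is even, the first vanishes at $s=0$. Taylor's formula then gives
\begin{equation}\label{eq:cov}
\Cov(f(X),g(X))=\int_0^1(1-s)\,E\tr\{\nabla^2f(X)\nabla^2g(X_s)\}\,ds .
\end{equation}

For the moment, convolve $w_k$ and $F_k$ with Gaussian densities of small variance. Put $H(y)=\sum_kw_k(y_a)F_k(y_{-a})$, so that $\|H\|_\infty\le N^C$. Apply \eqref{eq:cov} to $f=w_k(Y_a)$ and $g=F_k(Y_{-a})$, using $\nabla Y_b=2M_bX$ and $\nabla^2Y_b=2M_b$. The smoothed version of $\Delta_a$ equals
\begin{align}
\int_0^1(1-s)\,E\Bigl[\,&2\sum_b\rho_{ab}\,\partial_{ab}H
+8\sum_{b,d}\partial_{abd}H\;X_s^TM_bM_aM_dX_s
+8\sum_b\partial_{aab}H\;X^TM_aM_bM_aX\notag\\
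&+16\sum_{b,d}\partial_{aabd}H\;(X^TM_aM_bX_s)(X^TM_aM_dX_s)\Bigr]ds .\label{eq:expand}
\end{align}
The sums are over $b,d\ne a$, and the derivatives are evaluated at $Y^{(s)}=(Y_a(X),Y_{-a}(X_s))$. This is a vector of standardized nonnegative forms in $(X,X')$. Their effective degrees of freedom are unchanged, and the correlations between them are $s^2\rho_{ab}$ or $\rho_{bd}$, hence at most $\eta$. So Lemmas \ref{lem:clt} and \ref{lem:smooth} apply to $Y^{(s)}$, uniformly in $s$.

\emph{The last three terms.} By \eqref{eq:traces}, the trace norm of $M_bM_aM_d$ is at most
\[
\|M_bM_a^{1/2}\|_{\HS}\|M_a^{1/2}M_d\|_{\HS}\le\eta_a/\sqrt v ,
\]
and the same bound holds for the trace norm of $M_aM_bM_a$. The corresponding quadratic forms thus have $L^2$ norm at most $C\eta_a/\sqrt v$. Again by \eqref{eq:traces},
\[
\|X^TM_aM_bX_s\|_2\le\tr(M_aM_b)+\sqrt2\|M_aM_b\|_{\HS}\le\eta_a+\sqrt{\eta_a/v}.
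\]
Lemma \ref{lem:smooth} bounds the total contribution of the last three terms of \eqref{eq:expand} by $N^C\eta_a(\eta+v^{-1/2})$. This is $\eta_a$ times a negligible quantity.

\emph{The first term.} Let $\nabla_b^h$ denote the forward difference of step $h$ in coordinate $b$. By Lemma \ref{lem:smooth}, the third derivatives of $x\mapsto EH(Y^{(s)}+x)$ are at most $N^{C_1}$ in absolute value, for an absolute constant $C_1$. Therefore
\[
E\,\partial_{ab}H(Y^{(s)})\ge h^{-2}E\,\nabla_a^h\nabla_b^hH(Y^{(s)})-N^{C_1}h .
\]
No derivatives now remain. Since the coordinates have continuous distributions, we can remove the smoothing by bounded convergence. For the original $H$ we obtain
\begin{equation}\label{eq:lower}
\Delta_a\ge2\sum_b\rho_{ab}\int_0^1(1-s)\bigl\{h^{-2}E\,\nabla_a^h\nabla_b^hH(Y^{(s)})-N^{C_1}h\bigr\}ds-N^C\eta_a(\eta+v^{-1/2}).
\end{equation}

By Lemma \ref{lem:clt}, we may replace $Y^{(s)}$ in the expectation by independent standard normal variables $G$, and the thresholds by $z_k$, with negligible error. The expectation then becomes
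\begin{equation}\label{eq:product}
\sum_{k=1}^{m-1}E[\nabla^h_aw_k(G_a)]\;E[\nabla_b^hF_k(G_{-a})].
\end{equation}
We bound the two factors for $0<h\le1/(4N^2)$.

Let $\mu_k=E[G_a\mid G_a\ge z_k]=\varphi(z_k)/t_k$. The conditional density is at most $1/(2t_k)$, so $\mu_k-z_k\ge t_k$. Also $\mu_{k+1}\le(k\mu_k+z_k)/(k+1)$. Thus $\mu_k-\mu_{k+1}\ge t_k/(k+1)\ge1/(2N)$, and Taylor's formula gives
\[
E[\nabla_a^hw_k(G_a)]\ge h(\mu_k-\mu_{k+1})-Nh^2\ge\frac h{4N}.
\]

Each $\nabla_b^hF_k$ is nonnegative, and their sum is $\nabla_b^hR_a$. Let $r$ be the value of $R$ when classes $a$ and $b$ are both set to $0$. It is independent of $G_b$. We have $R_a=r$ if $G_b\ge z_r$, and $R_a<r$ otherwise. By \eqref{eq:dens},
\[
E[\nabla_b^hR_a]\ge P(z_r-h\le G_b<z_r)\ge ch/N .
\]

So \eqref{eq:product} is at least $ch^2N^{-2}$. Take $h=N^{-C_2}$ with $C_2$ a sufficiently large absolute constant. For $K$ large, the expression in braces in \eqref{eq:lower} is then at least $cN^{-2}$. Since $\sum_b\rho_{ab}\ge\eta_a$, this proves \eqref{eq:goal}.

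\medskip\noindent
{\bf Step 3: if some class contains two different standardized forms, then $s_\alpha(Q)<s'$ for a suitable choice of representatives.}
Let $\epsilon^2\in(0,\eta]$ be the largest value of $1-\rho_{ij}$ within a class, attained by $i,j$ in class $a$. Fix the representatives of all other classes arbitrarily.

Let $\mathcal F$ be the event that $p_l\le t_k$ and $p_{l'}>t_{k+1}$ for some $k<m$ and some $l,l'$ in the same class. Since $z_k-z_{k+1}\ge2/N$, this requires $Y_l-Y_{l'}\ge1/N$. As $\|Y_l-Y_{l'}\|_2\le\sqrt2\epsilon$, the fourth moment bound in \eqref{eq:poly} gives
\begin{equation}\label{eq:far}
P(\mathcal F)\le N^C\epsilon^4 .
\end{equation}
If $R<m$, every p-value outside $\mathcal R$ exceeds $t_{R+1}$. So outside $\mathcal F$, the set $\mathcal R$ of the original vector is a union of classes. In that case a rejection by the original vector implies a rejection by the merged one.

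We next find a more probable event on which only the merged vector rejects. Let $\mathcal C_k$ be the event that the merged vector has $R=0$ when the p-values of class $a$ are set to $1$, and has $R=k$ when they are set to $0$. It depends only on the other representatives. If these were independent, \eqref{eq:slack} and monotonicity would give $\sum_kP(\mathcal C_k)\ge1-\alpha$. By Lemma \ref{lem:clt} and \eqref{eq:dens}, there is therefore a $k$ with
\begin{equation}\label{eq:cell}
P(\mathcal C_k,\ |Y_i-y_{ik}|\le1)\ge N^{-C_3},
\end{equation}
where $C_3$ is absolute. Let $\mathcal G$ be the event that $\mathcal C_k$ holds and exactly one of $p_i,p_j$ is at most $t_k$. We claim that
\begin{equation}\label{eq:gain}
P(\mathcal G)\ge N^{-C}\epsilon^2 .
\end{equation}

Put $T=(Y_i-y_{ik})-(Y_j-y_{jk})$, so that $\|T\|_2\ge\sqrt2\epsilon$. By \eqref{eq:poly}, we can choose $\gamma=N^{-C}$ with $P(|T|\le2\gamma\epsilon)\le N^{-C_3}/2$.

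Now move $X$ along the path $X^u=(I+uM_i)X$, $|u|\le4$. For symmetric $B$,
\[
\partial_u\{(X^u)^TBX^u\}=2X^TM_iBX+2u\,X^TM_iBM_iX .
\]
Each of $\|M_iB\|_{\HS}$, $|\tr(M_iBM_i)|$ and $\|M_iBM_i\|_{\HS}$ is at most $v^{-1/2}\|B\|_{\HS}$. Hence
\[
\Bigl\|\sup_{|u|\le4}\bigl|\partial_u\{(X^u)^TBX^u\}-2\tr(M_iB)\bigr|\Bigr\|_2\le Cv^{-1/2}\|B\|_{\HS}.
\]
Use this with $B=M_i$, with $B=M_b$ for $b\ne a$, and with $B=M_i-M_j$. The values of $2\tr(M_iB)$ are $1$, $\rho_{ib}\le\eta$ and $\epsilon^2$, and in the last case $\|B\|_{\HS}=\epsilon$. It follows that outside an event of negligible probability, the following hold for all $|u|\le4$:
\begin{enumerate}
\item[(i)] $1/2\le\partial_uY_i(X^u)\le2$;
\item[(ii)] no $Y_b(X^u)$ with $b\ne a$ meets any of its thresholds;
\item[(iii)] $|T(X^u)-T(X)|\le\gamma\epsilon$.
\end{enumerate}
Items (i) and (iii) follow from Markov's inequality, because $\epsilon+v^{-1/2}$ is negligible. For (ii), the largest displacement of $Y_b$ has $L^2$ norm at most $\omega=C(\eta+v^{-1/2})$, so it exceeds $\sqrt\omega$ with probability at most $\omega$. By Lemma \ref{lem:clt}, the probability that $Y_b(X)$ lies within $\sqrt\omega$ of a threshold is also negligible.

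Thus, with probability at least $N^{-C_3}/4$, the event in \eqref{eq:cell} holds together with $|T|>2\gamma\epsilon$ and (i)--(iii). For such $X$, the event $\mathcal C_k$ holds along the whole path, and $Y_i(X^{u_*})=y_{ik}$ for some $|u_*|\le2$. For $|u-u_*|<\gamma\epsilon/2$,
\[
|Y_i(X^u)-y_{ik}|<\gamma\epsilon<|T(X^u)| .
\]
On this interval $Y_j(X^u)-y_{jk}$ keeps one sign, while $Y_i(X^u)-y_{ik}$ changes sign at $u_*$. So $X^u\in\mathcal G$ on an interval of length $\gamma\epsilon/2$. By Fubini's theorem, some fixed $|u|\le4$ has $P(X^u\in\mathcal G)\ge N^{-C}\epsilon$.

Let $\lambda_l$ be the eigenvalues of $M_i$, and put $\beta_l=(1+u\lambda_l)^2-1$. Then $|\beta_l|\le9\lambda_l\le1/2$ and $\sum_l\lambda_l^2=1/2$. The likelihood ratio of $X^u$ with respect to $X$ has second moment $\prod_l(1-\beta_l^2)^{-1/2}\le C$. By Cauchy--Schwarz, $P(X^u\in\mathcal G)^2\le CP(\mathcal G)$, which proves \eqref{eq:gain}.

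After exchanging $i$ and $j$ if necessary, $\mathcal G'=\mathcal C_k\cap\{p_i\le t_k<p_j\}$ has probability at least $P(\mathcal G)/2$. Take $i$ as the representative of class $a$. On $\mathcal G'$ the merged vector rejects.

On $\mathcal G'\setminus\mathcal F$ the original vector does not reject. Otherwise its set $\mathcal R$ would be a nonempty union of classes. If it omitted class $a$, the first condition in $\mathcal C_k$ would fail. If it contained class $a$, the second condition would give $R\le k$, and so $p_j\le t_k$.

Combining this with \eqref{eq:far} and \eqref{eq:gain}, and using that $\epsilon^2$ is negligible,
\[
s_\alpha(Q)\le s'-P(\mathcal G')+P(\mathcal F)\le s'-N^{-C}\epsilon^2+N^C\epsilon^4<s' .
\]

\medskip\noindent
{\bf Conclusion.}
Since $s_\alpha(Q)\ge\alpha$, Steps 2 and 3 show that the standardized forms are identical within each class. Then $s_\alpha(Q)=s'$, and Step 2 shows that different classes are uncorrelated. Conversely, if every $\rho_{jk}$ is $0$ or $1$, the representatives are independent and \eqref{eq:slack} gives $s_\alpha(Q)=\alpha$. In all other cases $s_\alpha(Q)<\alpha$. \qed

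\section{The bound for many tests}

\begin{proof}[{\bf Proof of Theorem \ref{thm:approx}}]
Put $L=\log(em/\alpha)=1+\log(1/t_1)$. The hypothesis $\delta\le1/3$ forces $v>2500$ and $L\le v/2500$.

\medskip\noindent
{\bf Step 1: the $\chi^2$ hazard.}
For $w\ge v$, let $H_w(q)=-\log P(\chi_w^2\ge q)$. This function is convex on $\mathbb R$, because the density is log-concave. We use the inequality of \citet[Lemma 1]{lm},
\begin{equation}\label{eq:lm}
P(\chi^2_w\ge w+2\sqrt{wx}+2x)\le e^{-x}\qquad(x>0).
\end{equation}
It shows that $H_w(q)\le L$ implies $q\le q_*:=w+4\sqrt{wL}$. On $[q_*,q_*+\sqrt{w/L}]$, the log-density has derivative $-(q-w+2)/(2q)\ge-3\sqrt{L/w}$. Integrating the density over this interval gives $1/H_w'(q_*)\ge\frac13(1-e^{-3})\sqrt{w/L}$. By convexity,
\begin{equation}\label{eq:hazard}
H_w'(q)\le4\sqrt{L/v}\le1/8\qquad\text{whenever }H_w(q)\le L .
\end{equation}

\medskip\noindent
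{\bf Step 2: dilating one block.}
Fix $i$ and write $X=r\theta+\xi$, where $r^2=Q_i$, $\theta=A_iX/r$ and $\xi=(I-A_i)X$. These three variables are independent. Put $b_j=|A_j\theta|$ and $\zeta_j=\xi^TA_j\theta/b_j$, with $\zeta_j=0$ if $b_j=0$. With $\theta$ and $\xi$ held fixed,
\begin{equation}\label{eq:ray}
Q_j(r)=Q_j(0)+2rb_j\zeta_j+r^2b_j^2,\qquad
\frac{dQ_j}{d\log r^2}=rb_j\zeta_j+r^2b_j^2\ge-\frac{\zeta_j^2}4 .
\end{equation}
Let $p_j(r)$ be the corresponding p-value. Call $j$ \emph{bad} if $\zeta_j^2>T:=16\log v$. We claim that
\begin{equation}\label{eq:bad}
P(j\text{ is bad},\ p_j(0)\le s)\le\sqrt2\,s\,v^{-2}\qquad(t_1\le s\le1).
\end{equation}

Let $s<1$. Define $q$ by $H_{v_j}(q)=\log(1/s)$, and put $h=H_{v_j}'(q)\in(0,1/8]$. The event in \eqref{eq:bad} implies
\[
|A_j\xi|^2+\zeta_j^2/(8h)>q+T/(8h).
\]
Given $\theta$ with $b_j>0$, the vector $A_j\xi$ is centered Gaussian on the range of $A_j$, with covariance at most the identity, and $\zeta_j$ is its component along a fixed unit vector. Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{anderson}. So the probability is at most
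\[
P\bigl(\chi^2_{v_j}+\{1+1/(8h)\}Z^2>q+T/(8h)\bigr),
\]
where $Z$ is an independent standard normal variable. Convexity gives $P(\chi^2_{v_j}\ge q+x)\le se^{-hx}$ for every real $x$. The last probability is therefore at most $se^{-T/8}Ee^{Z^2/4}=\sqrt2sv^{-2}$. Letting $s\uparrow1$ covers $s=1$ and proves \eqref{eq:bad}.

Integrating \eqref{eq:bad} shows that
\[
B=\frac1m\sum_j\frac{\one\{j\text{ is bad}\}}{p_j(0)\vee t_1}
\qquad\text{satisfies}\qquad EB\le\sqrt2Lv^{-2}.
\]

\medskip\noindent
{\bf Step 3: an approximate PRDS property.}
Let $\hat F_r$ be the empirical distribution function of the $p_j(r)$. For $t_1\le t\le1$, put $\Lambda_t(r)=\max_{t\le s\le1}\hat F_r(s)/s$. Take $0<r<r'$ and put
\[
\omega=T\sqrt{L/v}\,\log(r'^2/r^2).
\]
Suppose that $p_j(r)\le s$, with $t_1\le s\le1$. If $j$ is not bad, \eqref{eq:hazard} and \eqref{eq:ray} give $p_j(r')\le e^\omega s$. If $j$ is bad and $p_j(r')>s$, convexity of $Q_j(\cdot)$ gives $p_j(0)\le s$. Thus $\hat F_{r'}(1\wedge e^\omega s)\ge\hat F_r(s)-sB$, and
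\[
\Lambda_t(r')\ge e^{-\omega}\{\Lambda_t(r)-B\}.
\]

Let $\Psi$ be the uniform distribution function on $[(1-\delta)/\alpha,1/\alpha]$. It has Lipschitz constant $\alpha/\delta$ and is constant above $1/\alpha$. Hence $\Psi(\Lambda_t(r))-\Psi(\Lambda_t(r'))\le(\omega+B)/\delta$.

Let $g(t,p)=E[\Psi(\Lambda_t)\mid p_i=p]$, and let $u(p)$ be the value of $\log Q_i$ when $p_i=p$. Averaging over $\theta$ and $\xi$ gives, for $p\le t$,
\begin{equation}\label{eq:nearprds}
g(t,t)-g(t,p)\le\delta^{-1}\bigl[T\sqrt{L/v}\,\{u(p)-u(t)\}+\sqrt2Lv^{-2}\bigr].
\end{equation}

\medskip\noindent
{\bf Step 4: the size.}
Draw $\lambda$ from $\Psi$, independently of $X$. Let $\hat F$ be the empirical distribution function of the observed p-values. Let $\tau$ be the largest $s\in[t_1,1]$ with $\hat F(s)\ge\lambda s$, and put $\tau=0$ if there is none. A Simes rejection implies $\tau>0$, so
\begin{equation}\label{eq:collect}
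\frac{1-\delta}\alpha\,s_\alpha(Q)\le\frac1m\sum_iJ_i,\qquad
J_i=E\,\frac{\one\{p_i\vee t_1\le\tau\}}\tau .
\end{equation}
For $t_1\le x\le1$,
\[
\frac{\one\{x\le\tau\}}\tau=\frac{\one\{\tau\ge x\}}x-\int_x^1\frac{\one\{\tau\ge t\}}{t^2}\,dt ,
\]
and $P(\tau\ge t\mid X)=\Psi(\Lambda_t)$. Integrating over the uniform variable $p_i$ gives
\[
J_i=\frac1{t_1}\int_0^{t_1}g(t_1,p)\,dp+\int_{t_1}^1\frac1{t^2}\int_0^t\{g(t,t)-g(t,p)\}\,dp\,dt .
\]
The first term is at most $1$. To apply \eqref{eq:nearprds} to the second, note that $t^{-2}\int_0^t\{u(p)-u(t)\}\,dp$ is minus the derivative of $t^{-1}\int_0^tu(p)\,dp$. Its integral over $[t_1,1]$ is therefore
\[
E[\log(Q_i/v_i)\mid p_i\le t_1]+E\log(v_i/Q_i)
\le2\sqrt{\frac Lv}+\frac{2L}v+\frac2{v-2}\le2.1\sqrt{\frac Lv}.
\]
Here we used \eqref{eq:lm}, Jensen's inequality, $E[\log(1/p_i)\mid p_i\le t_1]=L$, and $E(1/Q_i)=1/(v_i-2)$. It follows that
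\[
J_i\le1+\frac1\delta\Bigl(\frac{33.6\,L\log v}v+\frac{\sqrt2L^2}{v^2}\Bigr)\le1+\delta .
\]
By \eqref{eq:collect}, $s_\alpha(Q)\le\alpha(1+\delta)/(1-\delta)\le(1+3\delta)\alpha$.
\end{proof}

\end{document}
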